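\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[left=3cm,right=2cm,top=3cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Argmin}{\operatorname{Argmin}}

\begin{document}
\title{\textbf{Penalty Decomposition in a Single-Index Market:\\ Two Sharp Thresholds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theory of penalty decomposition for cardinality-constrained mean-variance portfolios concerns local optimality. We ask how good the selected portfolio is. We answer this for the single-index market with CAPM returns, $n$ evenly spaced betas and $k=o(n)$ holdings, with the algorithm started from zero. The optimal loss is asymptotically $1/k$. Below an explicit threshold $k_*\asymp\sqrt n$, the algorithm keeps the $k$ most extreme betas under every increasing penalty schedule, and its loss stays bounded away from zero. Above $k_*$, a second threshold $\rho_*\asymp n$ appears, this time for the initial penalty. Starting a constant factor above $\rho_*$ triggers a chain reaction of exchanges, and the loss has the optimal order $1/k$. Starting below $\rho_*$ suppresses the reaction. For $k\ge n^{2/3}$ the loss is then of order $n/k^2$, the worst order that any local minimizer can have. Thus a gentle penalty continuation can be worse than an abrupt start by a factor of order $n^{1/3}$.
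\end{abstract}

\section{Introduction}
An investor who cannot sell short and may hold at most $k$ of $n$ assets faces the cardinality-constrained mean-variance (CCMV) problem
\begin{equation}\label{P}
\min_{x\in\mathbb R^n}\ f(x):=x^TAx-\tau\mu^Tx\qquad\text{subject to}\qquad e^Tx=1,\quad x\ge0,\quad\|x\|_0\le k,
\end{equation}
with covariance matrix $A$, expected returns $\mu$ and risk tolerance $\tau>0$. The algorithm CCMV-PD of Mousavi and Michailidis \cite{MM} gives the budget constraint to one copy of the portfolio and the other two constraints to a second copy. It alternates between the copies while a quadratic penalty pulls them together.

The method descends from that of Lu and Zhang \cite{LZ}. It has inexact and quasi-Newton variants \cite{LLS,KL,MKBK} and an $\ell_1$ counterpart \cite{CKS}. The guarantees for these methods are forms of stationarity or local optimality. For (\ref{P}) this says little about the objective value, since every set of $k$ assets on which the optimal weights are positive gives a local minimizer. Value guarantees are available for hard thresholding \cite{JTK,LB}, but they need a small restricted condition number, which a market factor rules out. We know of no result that determines the value reached by penalty decomposition in a factor market, or its dependence on the penalty schedule.

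The schedule deserves attention because \cite{MM} uses two different ones. Its convergence theorem assumes $\rho^{(0)}\ge\lambda_{\max}(A)+1$, while its experiments start from $\rho^{(0)}=0.1$. One might expect the small value to do better, as it leaves more room to change the support. We follow the iterates through their support changes in Sharpe's single-index model \cite{S} and find the opposite. For $k\ll\sqrt n$ both choices keep their first support forever. For $\sqrt n\ll k\ll n$, the choice $\lambda_{\max}(A)+1$ is optimal up to a constant factor, and the small choice is not.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The operator $H_k$ keeps the $k$ largest entries of a nonnegative vector, breaking ties by index. The market parameters, the growth factor $\zeta>1$ and a margin $\varepsilon\in(0,1)$ are fixed. Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on them. All statements are for $k=k(n)=o(n)$ and sufficiently large $n$.

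\section{CCMV-PD in a Single-Index Market and Its Output}

\subsection{The Market and the Algorithm}
Let $\Delta=2/(n-1)$ and $u_i=-1+(i-1)\Delta$. Then $e^Tu=0$, and $\Sigma:=\|u\|^2/n$ decreases to $1/3$. For $\kappa>0$ and $\bar\beta\ge\sqrt\kappa$, put
\[
\beta=\bar\beta e+\sqrt\kappa\,u\ge0,\qquad A=I+\beta\beta^T,\qquad\mu=\beta .
\]
Thus residual variances are equal and returns are proportional to betas. When $e^Tx=1$,
\[
f(x)+\tau^2/4=R(x):=\|x\|^2+\kappa(m+u^Tx)^2,\qquad m:=(\bar\beta-\tau/2)/\sqrt\kappa .
\]
We assume $0<m<1$, so the target beta $\tau/2$ lies between the smallest and the average beta. The case $-1<m<0$ is symmetric. Without the cardinality constraint the minimum of $R$ is $O(1/n)$, so we call $R$ the \emph{loss}. Assets $1,\dots,k$ are called \emph{low}, and assets $n-k+1,\dots,n$ are called \emph{high}.

Up to an additive constant, the penalty function and the two blocks of \cite{MM} are
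\[
q_\rho(x,y)=R(x)+\rho\|x-y\|^2,\qquad\mathcal X=\{x: e^Tx=1\},\qquad\mathcal Y=\{y\ge0:\|y\|_0\le k\}.
\]
A \emph{saddle point} is a pair in which each block minimizes $q_\rho$ given the other.

\begin{algorithm}[H]
\caption{CCMV-PD \cite{MM}, started from zero}\label{alg}
\begin{algorithmic}[1]
\STATE Inputs: $\rho^{(0)}>0$ and $\zeta>1$. Set $y=0$.
\FOR{stage $j=0,1,2,\dots$, with $\rho=\zeta^j\rho^{(0)}$}
\STATE Repeat the step $x\leftarrow\Argmin_{x\in\mathcal X}q_\rho(x,y)$, \ $y\leftarrow H_k(\max(x,0))$.
\STATE Let $(x^{(j)},y^{(j)})$ be the limit, and set $y=y^{(j)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in the analysis of \cite{MM}, every stage ends at a saddle point. The start $y=0$ is the only point of $\mathcal Y$ that treats all assets alike. To describe one step, define
\[
\eta=\frac1{1+\rho},\qquad t=\frac{1+\rho}{n},\qquad\omega=\frac{\kappa}{t+\kappa\Sigma}\in(0,3).
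\]
As $\rho$ grows, $\omega$ decreases and $t\omega$ increases to $\kappa$. Given $y$, put
\begin{equation}\label{line}
D=1-(1-\eta)e^Ty,\qquad E=m+(1-\eta)u^Ty,\qquad\lambda=tD,\qquad\psi=-t\omega E,
\end{equation}
and let $\ell(v)=\lambda+\psi v$ and $\ell_i=\ell(u_i)$. That optimal weights in such markets are affine in beta is classical \cite{EGP}. The next lemma is the corresponding fact for the iterates.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] The $x$-step is $x_i=(1-\eta)y_i+\eta\ell_i$, and its value is
\[
G(y):=\min_{x\in\mathcal X}q_\rho(x,y)=(1-\eta)\|y\|^2+t(D^2+\omega E^2).
\]
\item[(ii)] At a saddle point, $y$ has exactly $k$ nonzero entries, $y_i=\ell_i$ on its support, and $q_\rho(x,y)=\ell(-m)\le1+4\kappa$.
\item[(iii)] A step from $y$ to $y'$ satisfies $G(y)-G(y')\ge\frac14(1+\rho)(1-\eta)^2\|y'-y\|^2$. Every stage converges to a saddle point.
\item[(iv)] The iterates $y$ hold only low and high assets.
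\end{itemize}
\end{lemma}

By (ii), the sequence $x^{(j)}$ is bounded and its accumulation points are feasible for (\ref{P}). We write $x^*$ for any one of them. The algorithm in \cite{MM} also restarts when the penalty value exceeds a user-chosen level $\Upsilon$. By (ii), this never happens if $\Upsilon\ge\zeta(1+4\kappa)$, which we assume. The following lemma gives two benchmarks for $R(x^*)$.

\begin{lemma}\label{bench}
The optimal loss in (\ref{P}) is $1/k+O(n^{-2})$, and it is at least $1/k$. For $k\ge2$, every local minimizer has loss at most $\frac1k+\frac{2(n-1)}{k(k-1)}=O(n/k^2)$.
\end{lemma}

\subsection{Analysis of the Output}
The two thresholds are
\[
k_*=\sqrt{\frac{n}{\kappa(1-m)}}\qquad\text{and}\qquad\rho_*=\frac23\,\kappa n .
\]
The first step buys the low assets, because the dense copy is tilted toward low betas. Held alone, these assets overshoot the target. Below $k_*$ the error is never corrected.

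\begin{theorem}\label{frozen}
Let $k\le(1-\varepsilon)k_*$. For every $\rho^{(0)}>0$, the support of $y$ is $[k]$ after every step, and
\[
R(x^*)=\kappa(1-m)^2+1/k+O(k/n).
\]
The statement about the support holds for every nondecreasing sequence of penalties and every inner stopping rule.
\end{theorem}

Above $k_*$, the weight of the lowest asset is eventually driven down, and a high asset takes its place. By (\ref{line}), weight placed at $u=1$ changes $\ell(-1)$ by a positive multiple of $\omega-1$. If $\omega<1$, the newcomer pushes further low assets out, and their replacements do the same. If $\omega>1$, it supports them. The value $\omega=1$ corresponds to $\rho\sim\rho_*$. The next two theorems show that this sign at the start of the run governs the final loss.

\begin{theorem}\label{fast}
Let $k\ge(1+\varepsilon)k_*$ and $(1+\varepsilon)\rho_*\le\rho^{(0)}\le\rho_*/\varepsilon$. Then
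\[
1/k\le R(x^*)\le C/k.
\]
\end{theorem}

\begin{theorem}\label{slow}
Let $k/\sqrt n\to\infty$ and $0<\rho^{(0)}\le(1-\varepsilon)\rho_*$. Then at most $C(k^2/n+n/k)$ of the assets bought in the first step are ever replaced, and
\[
c\min\{n/k^2,\ k/n\}\le R(x^*)\le Cn/k^2 .
\]
In particular $kR(x^*)\to\infty$, and $R(x^*)\asymp n/k^2$ when $k\ge n^{2/3}$.
\end{theorem}

Both thresholds are therefore sharp. With $\rho^{(0)}$ as in Theorem \ref{fast}, raising $k$ from $(1-\varepsilon)k_*$ to $(1+\varepsilon)k_*$ divides the loss by a factor of order $\sqrt n$. With $k\asymp n^{2/3}$, raising $\rho^{(0)}$ from $(1-\varepsilon)\rho_*$ to $(1+\varepsilon)\rho_*$ divides it by a factor of order $n^{1/3}$.

For sufficiently small $\rho^{(0)}$, depending on $n$, the loss bounds of Theorems \ref{frozen} and \ref{slow} hold from every starting point, including an optimal portfolio. Indeed, as $\rho\to0$, the $x$-blocks of all saddle points tend to the minimizer of $R$ on $\mathcal X$. Its entries are strictly decreasing and are positive on $[k]$. Hence, for small $\rho$, the only saddle point is the one with support $[k]$.

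\subsection{A Comparison to Existing Guarantees}
\begin{itemize}
\item[(i)] Local optimality, the conclusion sought in \cite{MM,LZ}, yields the bound $O(n/k^2)$ of Lemma \ref{bench}. Theorem \ref{fast} improves this by a factor of order $n/k$. Theorem \ref{slow} shows that no improvement in order is possible for a small initial penalty and $k\ge n^{2/3}$.
\item[(ii)] The bounds of \cite{JTK,LB} compare the output with solutions that are sparser by at least a factor of the order of the restricted condition number. Here that number has order $k$, so those bounds do not reach benchmarks with a growing number of assets.
\item[(iii)] We have $\lambda_{\max}(A)=1+n(\bar\beta^2+\kappa\Sigma)\ge2\rho_*$, and $\lambda_{\max}(A)=O(n)$. So the value $\rho^{(0)}=\lambda_{\max}(A)+1$ from \cite[Theorem 2.2]{MM} lies in the range of Theorem \ref{fast} for small $\varepsilon$. Any fixed value, such as $0.1$, lies in the range of Theorem \ref{slow}.
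\end{itemize}

\section{Numerical Illustration}
The following values come from closed formulas, not from simulations. Take $\kappa=0.2$, $m=0.5$ and $n=2196$, the largest universe in \cite{MM}. Then $k_*\approx148$ and $\rho_*\approx293$. When all its weights are positive, the best portfolio on the support $[k]$ has loss
\[
\frac1k+\kappa\Big(1-m-\frac{k-1}{n-1}\Big)^2\Big/\Big(1+\frac{\kappa k(k^2-1)}{3(n-1)^2}\Big).
\]
\begin{center}
\begin{tabular}{lccc}\toprule
$k$&20&50&100\\\midrule
Loss on the support $[k]$&0.0983&0.0656&0.0508\\
Optimal loss&0.0500&0.0200&0.0100\\\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
In the single-index market, CCMV-PD starts from an extreme support and can repair it only by replacing assets whose weights have almost vanished. The cardinality decides whether any replacement occurs. The initial penalty decides whether replacements reinforce one another, and a small initial penalty is the harmful choice.

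The results concern one factor, equal residual variances and evenly spaced betas. Within this model, we have not determined the exact order of the loss for $\rho^{(0)}<\rho_*$ and $k_*<k\ll n^{2/3}$, or for $\rho^{(0)}\gg n$ and $k>k_*$.

\begin{thebibliography}{99}
\bibitem{MM} A. Mousavi and G. Michailidis. Cardinality constrained mean-variance portfolios: a penalty decomposition algorithm. arXiv:2309.16004.
\bibitem{LZ} Z. Lu and Y. Zhang. Sparse approximation via penalty decomposition methods. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{LLS} M. Lapucci, T. Levato and M. Sciandrone. Convergent inexact penalty decomposition methods for cardinality-constrained problems. \emph{J. Optim. Theory Appl.} 188, 2021.
\bibitem{KL} C. Kanzow and M. Lapucci. Inexact penalty decomposition methods for optimization problems with geometric constraints. arXiv:2210.05379.
\bibitem{MKBK} A. Mousavi, M. Kimiaei, S. Babaie-Kafaki and V. Kungurtsev. A safeguarded quasi-Newton penalty decomposition method for minimization over sparse symmetric sets. arXiv:2601.12383.
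\bibitem{CKS} C. Moreira Costa, D. Kreber and M. Schmidt. An alternating method for cardinality-constrained optimization: a computational study for the best subset selection and sparse portfolio problems. \emph{INFORMS J. Comput.} 34, 2022.
\bibitem{JTK} P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}, 2014.
\bibitem{LB} H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Inf. Inference} 9, 2020.
\bibitem{S} W. F. Sharpe. A simplified model for portfolio analysis. \emph{Management Sci.} 9, 1963.
\bibitem{EGP} E. J. Elton, M. J. Gruber and M. W. Padberg. Simple criteria for optimal portfolio selection. \emph{J. Finance} 31, 1976.
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137, 2013.
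\end{thebibliography}

\section{Appendix}
Put $\delta=k/n$ and $\nu=n/k^2$, so that $\delta\to0$ and $\delta\nu=1/k$. Low and high assets satisfy $|u_i|\ge1-2\delta$. A prime denotes the value after one step, with the same $\rho$. Let $Y_1$ and $Y_2$ be the total weights of $y$ on the low and the high assets. Since $t\eta=1/n$, (\ref{line}) shows that whenever $e^Ty=O(1)$,
\begin{equation}\label{small}
|\psi|\le Ct\qquad\text{and}\qquad|\eta\ell(v)|\le C/n\quad(|v|\le1).
\end{equation}

\subsection{Proof of Lemma \ref{basic}}
\begin{proof}
(i) The optimality condition is $(1+\rho)x=\rho y+\lambda e+\psi u$, with a multiplier $\lambda$ and $\psi=-\kappa(m+u^Tx)$. Inner products with $e$ and $u$ give (\ref{line}). For the value, substitute into
\[
q_\rho(x,y)=(1+\rho)\|x-(1-\eta)y\|^2+(1-\eta)\|y\|^2+\psi^2/\kappa.
\]

(ii) Let $S$ be the support of $y$. On $S$ we have $x_i=y_i$, hence $x_i=\ell_i$. Off $S$ we have $x_i=\eta\ell_i$. Therefore
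\[
0<q_\rho(x,y)=\sum_ix_i\ell_i+\psi^2/\kappa=\lambda-m\psi=\ell(-m).
\]
So $\ell$ is positive on $[-1,-m]$ or on $[-m,1]$, and $x$ has more than $k$ positive entries. This forces $|S|=k$. Moreover, $x$ satisfies the optimality conditions of
\begin{equation}\label{restricted}
\min_{x\in\mathcal X}\ R(x)+\rho\|x_{S^c}\|^2 .
\end{equation}
Hence $S$ determines the saddle point, and $q_\rho(x,y)$ is at most the loss of any portfolio supported in $S$. A single asset has loss at most $1+4\kappa$.

(iii) Let $x,x'$ be the $x$-steps from $y,y'$, and let $d=y'-y$. Strong convexity gives
\[
G(y')+(1+\rho)\|x'-x\|^2\le q_\rho(x,y')\le G(y).
\]
By (i), $x'-x=(1-\eta)\big(I-(ee^T+\omega uu^T)/n\big)d$. As $\|d\|_0\le2k$, we get $d^T(x'-x)\ge(1-\eta)(1-8\delta)\|d\|^2$, which proves the inequality. Thus the iterates of a stage are bounded and $d\to0$. The projection onto $\mathcal Y$ has a closed graph, so every accumulation point is a saddle point. There are finitely many of these, so the stage converges.

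(iv) Suppose that $j$ is neither low nor high and that $y_j=0$. If $\psi>0$, all $k$ high assets beat $j$. If $\psi<0$, all $k$ low assets do. If $\psi=0$, one of these groups does by the tie rule.
\end{proof}

\subsection{Proof of Lemma \ref{bench}}
\begin{proof}
Every feasible $x$ has $\|x\|^2\ge1/k$. Some $k$ consecutive $u_i$ have mean within $\Delta$ of $-m$, and equal weights on them give loss at most $1/k+\kappa\Delta^2$.

At a local minimizer, $x_i=\lambda+\psi u_i$ on the support, for some $\lambda$ and $\psi=-\kappa(m+u^Tx)$. As above, $R(x)=\lambda-m\psi>0$. If fewer than $k$ assets were held, local optimality would give $\lambda+\psi u_i\le0$ for all other assets, which is impossible. So there are $k$ positive weights, any two of which differ by at least $|\psi|\Delta$. Hence $|\psi|\Delta\binom k2\le1$. The smallest weight is at most $1/k$, so $R(x)\le1/k+2|\psi|$.
\end{proof}

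\subsection{Proof of Theorem \ref{frozen}}
An \emph{exchange} is a step, other than the very first, that changes the support. Define an affine function $P$, with slope $\Psi$, by $P=0$ initially and
\[
P'=(1-\eta)P+\eta\ell .
\]
An asset held since the first step has $y_i=P(u_i)$ and $x_i=P'(u_i)$. At the end of a stage, $P=\ell$.

\begin{lemma}\label{first}
Let the penalty be nondecreasing, and put
\[
Y^*=\frac{1+\omega m}{1+\omega+1/(kt)},\qquad X=\sum_{i\le k}x_i .
\]
The first step produces the support $[k]$, and the following hold.
\begin{itemize}
\item[(a)] In each step up to and including the first exchange,
\[
Y_1-C\delta\le X\le Y^*+C\delta,\qquad\Psi'\le t\omega\max(X-m+C\delta,0).
\]
\item[(b)] At the first exchange, $\psi>0$, $X\ge m-C\delta$ and $\Psi'\Delta\binom k2\ge X-C\delta$. In particular, $\Psi'\ge c\nu$ and $t\ge c\nu$.
\item[(c)] If $k\to\infty$ and a stage with $t\ge c$ ends before any exchange, then
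\[
\frac{t\omega(1-m)}{1+\omega m}\le(1+o(1))\nu .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Assume inductively that $y$ is supported in $[k]$ and $Y_1\le2$. For $i\le k$,
\[
n\eta\ell_i=1+\omega m-(1+\omega)(1-\eta)Y_1+O(\delta).
\]
Let $\chi=(1-\eta)(1-\delta(1+\omega))\in[0,1-\delta]$. We have $1-\chi=(\eta+\delta(1+\omega))(1+O(\delta))$ and $\eta/\delta=1/(kt)$. Summing over $i\le k$ therefore gives
\begin{equation}\label{mass}
X=\chi Y_1+(1-\chi)Y^*+O(\delta^2).
\end{equation}
The identity $1/Y^*=\frac{1+\omega}{1+\omega m}+\frac1{k(t+t\omega m)}$ shows that $Y^*<1$ and that $Y^*$ increases with $\rho$. Define $\hat Y=0$ initially and $\hat Y'=\chi\hat Y+(1-\chi)Y^*$. Then $\hat Y$ is nondecreasing and at most $Y^*$. By (\ref{mass}) and $1-\chi\ge\delta$, both $Y_1-\hat Y$ and $X-\hat Y'$ are $O(\delta)$. This proves the first part of (a) and keeps $Y_1\le2$. Next, $\psi\le t\omega(Y_1-m)$, and $\Psi'$ is a convex combination of $0$ and the values of $\psi$ so far. As $t\omega$ and $\hat Y$ are nondecreasing, the second part of (a) follows.

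Consider a step with $\psi\le0$. Then $E\ge0$, so $(1-\eta)(1-2\delta)Y_1\le m$ and $D\ge c$. Thus $\eta\ell_i\ge c/n$ for $i\le k$. Also $x_i>x_j$ for $i\le k<j$, because either $y_i>0$, or this is the first step and $\psi<0$. So the step produces the support $[k]$.

In such a step $X\ge(1-\eta)Y_1+c\delta$, and hence $\hat Y'\ge(1-\eta)\hat Y+c\delta$ by (\ref{mass}). Meanwhile $\Psi'\ge(1-\eta)\Psi-C\delta/k$. In a step with $\psi>0$ we have $\hat Y'\ge\hat Y$ and $\Psi'\ge(1-\eta)\Psi$. By induction, $\Psi'\ge-C\hat Y'/k\ge-C/k$ in all steps.

At the first exchange, therefore, $\psi>0$. This gives $Y_1>m$ and $X\ge m-C\delta$. By (\ref{small}), an exchange requires $x_i\le C/n$ for some $i\le k$. On the other hand,
\[
k\min_{i\le k}x_i=X-|\Psi'|\Delta\binom k2 .
\]
Since $\Delta\binom k2\le1/\nu$, the bound $\Psi'\ge-C/k$ rules out $\Psi'\le0$. This proves (b), where $t\ge c\nu$ follows from (a).

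At the end of a stage as in (c), $\hat Y=Y^*$. So $Y_1=\frac{1+\omega m}{1+\omega}+o(1)$ and $\Psi=\psi=t\omega\big(\frac{1-m}{1+\omega}+o(1)\big)$. Now $y_1\ge0$ reads $\Psi\Delta\binom k2\le Y_1$, which is (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{frozen}]
At a first exchange, Lemma \ref{first} would give $m-C\delta\le X\le1+C\delta$ and
\[
\nu(X-C\delta)\le\Psi'\le\kappa(X-m+C\delta)\le\kappa(1-m)X+C\delta .
\]
This contradicts $\nu\ge(1-\varepsilon)^{-2}\kappa(1-m)$. The argument does not use convergence of the stages.

Every portfolio supported in $[k]$ has loss at least $1/k+\kappa(1-m-2\delta)^2$. Comparison with equal weights in (\ref{restricted}) gives $R(x^*)\le1/k+\kappa(1-m)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{fast}}
Let $S_h=\{h+1,\dots,k\}\cup\{n-h+1,\dots,n\}$. Call $y$ \emph{regular} if its support is some $S_h$ and $y_i=P(u_i)$ for $h<i\le k$. The low weights then form a positive arithmetic progression. Hence, if $h\le k/2$, $\Psi\ge0$ and $Y_1=O(1)$,
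\begin{equation}\label{profile}
Y_1\ge\Psi\Delta\binom{k-h}2,\qquad\Psi\le C\nu,\qquad y_k=P(u_k)\le C/k .
\end{equation}

\begin{lemma}\label{step}
Let $y$ be regular, with $\lambda,\psi,\Psi'>0$ and $\eta\le1/2$. Put $X=\sum_{h<i\le k}x_i$. Then $e^Ty\le2$, and $y'$ is regular with $h'\ge h$. Each dropped asset $i$ satisfies
\[
0\le r_i:=(1-\eta)y_i/\eta\le2\psi|u_i|.
\]
If $h'>h$, then
\begin{equation}\label{front}
P'(u_{h'})\le C/n,\qquad X\le C\delta+\Psi'\Delta\binom{k-h'+1}2,\qquad\Psi'\ge c\nu .
\end{equation}
\end{lemma}

\begin{proof}
From $\lambda>0$ we get $e^Ty\le2$. All high assets have $x_j>0$, so $y'$ has $k$ nonzero entries. The high assets already held beat every asset not held, so they stay. Among the assets not held, $x_j$ increases strictly with $j$, and the same is true among the low assets held. This proves regularity.

When $i$ is dropped, its mirror image $n+1-i$ enters. So $x_i\le\eta\ell(-u_i)\le C/n$. This gives the bound on $r_i$ and the first two inequalities in (\ref{front}). Finally, $\psi>0$ gives $(1-\eta)Y_1>m$. So $X\ge m-C\delta$, and the third inequality follows from the second.
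\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
Here $\nu=O(1)$, so $1/k=O(\delta)$. As $t\to\infty$, the left side in Lemma \ref{first}(c) tends to $\kappa(1-m)\ge(1+\varepsilon)^2\nu$. Hence the first exchange occurs in a stage with $t\asymp1$. By the assumption on $\rho^{(0)}$, in this stage
\[
c\le\omega\le1-c\qquad\text{and}\qquad\eta\asymp1/n.
\]
Steps 1--4 below take place within it. We have $G=O(1)$ up to the first exchange, and $G$ decreases, so $e^Ty=O(1)$ throughout. By (\ref{small}), a step changes each coordinate by $O(1/n)$. This includes dropped coordinates, because they have $x_i\le C/n$. Thus one step changes $Y_1,Y_2,\lambda,\psi$ by $O(\delta)$, and changes $y$ by $O(\sqrt k/n)$ in norm.

Put $\bar Y=\frac{1+\omega m}{1+\omega}$ and $Z=(1+\omega)(\bar Y-Y_1)-(1-\omega)Y_2$. By (\ref{line}),
\begin{equation}\label{agg}
\begin{gathered}
n\eta\ell_i=Z+O(\delta)\quad(i\le k),\\
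\lambda=t(1-Y_1-Y_2)+O(\delta),\qquad\psi=t\omega(Y_1-Y_2-m)+O(\delta).
\end{gathered}
\end{equation}
Both $1-\bar Y$ and $\bar\psi:=t\omega(\bar Y-m)$ are at least $c$.

\medskip\noindent\emph{Step 1: $Z=O(\delta)$ at the first exchange.}
Lemma \ref{first}(a) gives $Y_1\le\bar Y+C\delta$. So $Z\ge-C\delta$ and $\lambda\ge c$. As $\psi,\Psi'>0$, the exchange implies $x_1\le x_n=(D-\omega E)/n$.

Let $x^-$ be the vector whose truncation is the current $y$, so that $y_1\ge x^-_n$. We claim that $x_n\le x_n^-+C\delta/n$. If $x^-$ belongs to the same stage, then $D$ and $E$ have changed by $O(\delta)$. If $x^-$ is the previous saddle point, then they have changed by $O(1/n)$, while $\omega$ has decreased and $E<0$. The claim holds in both cases. Hence
\[
\eta\ell_1=x_1-(1-\eta)y_1\le x_n-(1-\eta)x_n^-\le C\delta/n,
\]
so $Z\le C\delta$. Thus $Y_1=\bar Y+O(\delta)$. By Lemma \ref{first}, the slope $\Psi_1$ just after the first exchange satisfies
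\begin{equation}\label{ignite}
\Psi_1\Delta\binom k2\ge\bar Y-C\delta,\qquad\Psi_1\le\bar\psi+C\delta .
\end{equation}
The slope just before it is positive as well, since $\Psi_1\ge c\nu$ and $\eta\psi\le C/n$.

\medskip\noindent\emph{Step 2: the chain reaction.}
Fix small constants $c_0\le c_1$, to be chosen below; the constants $c,C$ in this step do not depend on them. Follow the iterates from the first exchange as long as $h\le c_0k$ and $Y_2\le c_1$. We show inductively that $\lambda,\psi\ge c$, so that Lemma \ref{step} applies. In one step,
\[
Y_1'-Y_1=\delta(Z+O(\delta))+O(h'/n),\qquad Y_2'-Y_2=O(h'/n).
\]
Hence $Z'=(1-(1+\omega)\delta)Z+\delta\,O(\delta+h'/k)$. As $h$ is nondecreasing, Step 1 yields
\begin{equation}\label{Z}
|Z|\le C(\delta+h/k).
\end{equation}
So $Y_1-\bar Y$ and $\psi-\bar\psi$ are $O(\delta+h/k+Y_2)$. For small $c_1$, (\ref{agg}) now gives $\lambda,\psi\ge c$, and also
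\begin{equation}\label{grow}
Y_2'-Y_2\ge\eta(h'\lambda-Y_2)\ge ch'/n .
\end{equation}

By (\ref{grow}), at most $CnY_2$ steps have passed since the first exchange. In each of them, $\psi\ge\Psi_1(1-C(\delta+h/k+Y_2))$ by (\ref{ignite}). Their total weight in the average $\Psi$ is at most $CY_2$, so
\[
\Psi\ge\Psi_1\big(1-C(\delta+h/k+Y_2^2)\big).
\]
With (\ref{profile}) and (\ref{ignite}), this gives $\bar Y-Y_1\le C(\delta+h/k+Y_2^2)$. By the definition of $Z$ and (\ref{Z}), the same bound holds for $(1-\omega)Y_2$. Since $1-\omega\ge c$, for small $c_1$ we conclude that
\begin{equation}\label{chain}
Y_2\le C(\delta+h/k).
\end{equation}
Choose $c_0$ so that the right side is at most $c_1/2$. As $Y_2$ moves by $O(\delta)$ per step, the condition $Y_2\le c_1$ cannot be the first to fail. By (\ref{grow}), there is a last iterate $y^\circ$ of this run with $h\le c_0k$.

We claim that $\|y^\circ\|^2\le C/k$. For the low assets this follows from (\ref{profile}). Let $Q$ be the sum of the squared weights of the high assets. A high asset enters when $P(u_j)>0$, so its weight stays at most $P(u_j)\le C\nu$. While $h<k\delta$, (\ref{chain}) therefore gives $Q\le C\nu Y_2\le C/k$. One more step preserves this order. Once $h\ge k\delta$, (\ref{chain}) gives $Y_2\le Ch/k$, and (\ref{grow}) yields
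\[
Q'-Q\le CY_2/n+Ch'/n^2\le(C/k)(Y_2'-Y_2).
\]
Summing proves the claim.

\medskip\noindent\emph{Step 3: both groups keep a constant share.}
Take $\lceil c_2/\delta\rceil$ steps from $y^\circ$, with $c_2$ a small constant. During these steps $\lambda,\psi\ge c$ and $\|y\|^2\le C/k$. By Lemma \ref{step}, each of them raises more than $c_0k$ high weights by at least $c/n$. By Lemma \ref{basic}(iii), each lowers $G$ by at least $c\delta$. In total $G$ falls by at least a positive constant.

Let $\Phi(Y_1,Y_2)=(1-Y_1-Y_2)^2+\omega(m-Y_1+Y_2)^2$. By Lemma \ref{basic}(i) and (iv), $G\ge t\Phi-C\delta$ throughout the stage. At the first exchange, $G=t\Phi(\bar Y,0)+o(1)$. Hence $\Phi\le\Phi(\bar Y,0)-c$ for the rest of the stage. But
\[
\min_s\Phi(s,0)=\Phi(\bar Y,0)=\frac{\omega(1-m)^2}{1+\omega}<\frac{\omega(1+m)^2}{1+\omega}=\min_s\Phi(0,s).
\]
As $\Phi$ is Lipschitz on bounded sets, $Y_1,Y_2\ge c$ for the rest of the stage.

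\medskip\noindent\emph{Step 4: the stage ends with $G\le C/k$.}
We use a variant of the \L{}ojasiewicz length argument; see \cite{ABS}. Continue from Step 3 as long as $G>2\|y\|^2$ and $\|y\|\le k^{-1/4}$. Let $S'$ be the support of $y'$ and $d=y'-y$. Let $v_1\le-1/2$ and $v_2\ge1/2$ be the $y'$-weighted means of $u$ over the low and the high assets. By the Cauchy--Schwarz inequality,
\[
\|y'\|\,\|\ell_{S'}\|\ge\max_{p=1,2}Y_p'|\ell(v_p)|\ge c(|\lambda|+|\psi|)\ge c\sqrt G .
\]
We have $\|y'\|\le2\|y\|$, because $\|y\|\ge c/\sqrt k$. On $S'$ we have $d_i=\eta(\ell_i-y_i)$, and $\|y\|=o(1)$. Therefore
\[
n\|d\|\ge c\sqrt G/\|y\|\ge c.
\]
Since $d\to0$, this can last only finitely many steps. With $G-G'\ge cn\|d\|^2$, it also gives
\[
\log\frac{\|y'\|}{\|y\|}\le\frac{\|d\|}{\|y\|}\le C\,\frac{G-G'}{\sqrt G}\le2C\big(\sqrt G-\sqrt{G'}\big).
\]
The right side telescopes to $O(1)$, so $\|y\|^2\le C/k$ persists. Hence the condition that fails is $G>2\|y\|^2$. From then on $G\le C/k$.

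\medskip\noindent\emph{Step 5: later stages.}
Let $q_j$ be the value at the end of stage $j$. At that saddle point, $\psi^2\le\kappa q_j$ and $\lambda=q_j+m\psi$, with $q_j\le1+4\kappa$. Therefore
\[
q_{j+1}\le q_j+(\zeta-1)\rho\|x^{(j)}-y^{(j)}\|^2\le q_j+(\zeta-1)\frac{\lambda^2+\psi^2}{t}\le(1+C\zeta^{-j})q_j .
\]
The product of these factors is bounded, so $R(x^*)\le C/k$. The lower bound is in Lemma \ref{bench}.
\end{proof}

\subsection{Proof of Theorem \ref{slow}}
\begin{proof}
Now $\nu\to0$. Call a stage \emph{early} if $\rho\le(1-\varepsilon)\rho_*$, and \emph{late} otherwise. Early stages have $\omega\ge1+c$. The first stage is early, and the last early stage has $t\asymp1$. By Lemma \ref{first}(c), the first exchange occurs in an early stage. From then on $t\ge c\nu$, so $\eta=O(\delta^2)$ and $1/(kt)=O(\delta)$.

Put $\bar m=(1+m)/2$. We prove by induction that, from the first exchange on,
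\begin{equation}\label{inv}
y\text{ is regular},\qquad h\le Ck(\delta+\nu)=o(k),\qquad\psi>0,\qquad\lambda\ge\bar m/k .
\end{equation}
At the first exchange this follows from Lemma \ref{first}, since $\lambda\ge t(1-Y^*-C\delta)\ge c\nu$ and $k\nu\to\infty$. The slope $\Psi'$ is positive there and remains so while $\psi>0$. Thus Lemma \ref{step} applies and preserves regularity. Step 1 propagates the last two conditions, given $h'=o(k)$. Steps 2 and 3 bound $h'$ from the current and earlier iterates. Their constants use only $h=o(k)$, so they do not accumulate.

\medskip\noindent\emph{Step 1: the signs.}
By (\ref{line}), $\ell(v)=t\big[1-\omega mv-(1-\eta)\sum_i(1+\omega vu_i)y_i\big]$. Set $r_i=0$ for assets that are not dropped. Substituting $y'=(1-\eta)y+\eta\ell_{S_{h'}}-\eta r$ gives
\begin{equation}\label{rec}
\ell'(v)=(1-\eta)\Big[\ell(v)-\frac1n\sum_{i\in S_{h'}}(1+\omega vu_i)\ell_i+\frac1n\sum_i(1+\omega vu_i)r_i\Big]+\frac{1-\omega mv}n .
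\end{equation}
Let $U=-\sum_{i\in S_h}u_i$ and $V=\sum_{i\in S_h}u_i^2$. By symmetry, $V$ does not depend on $h$. Comparing coefficients,
\begin{equation}\label{rec2}
\begin{aligned}
\lambda'&=(1-\eta)\Big[(1-\delta)\lambda+\frac{U'}n\psi+\frac1n\sum_ir_i\Big]+\frac1n,\\
\psi'&=(1-\eta)\Big[\Big(1-\frac{\omega V}n\Big)\psi+\frac{\omega U'}n\lambda+\frac\omega n\sum_iu_ir_i\Big]-\frac{\omega m}n .
\end{aligned}
\end{equation}
If $h'=o(k)$, then $U'=(1-o(1))k$. As $\bar m(1+1/(kt))\le1$, the first line gives
\[
\lambda'\ge(1-\eta-\delta)\bar m/k+1/n\ge\bar m/k.
\]
As $r_i\le2\psi$ and $\bar m>m$, the second line gives $\psi'\ge c\omega/n$. Both bounds pass to the limit of the stage. So does regularity, because $h$ is eventually constant and the limit has $k$ nonzero entries.

When the penalty is raised, $y$ is unchanged. Mark the new values with a tilde. Then $\tilde t/t\le\zeta$ and
\[
\tilde\lambda=\lambda+(\tilde t/t-1)(\lambda-e^Ty/n),\qquad\tilde E=E+(\eta-\tilde\eta)u^Ty<E<0.
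\]
Using also $\tilde\omega<\omega$, we obtain
\begin{equation}\label{jump}
\lambda\le\tilde\lambda\le\zeta\lambda,\qquad0<\tilde\psi\le\zeta\psi+C\eta,\qquad
\frac{\tilde\ell(-1)}{\tilde t}\ge\frac{\ell(-1)}t-C(\eta-\tilde\eta).
\end{equation}
So the last two conditions of (\ref{inv}) also survive changes of stage.

\medskip\noindent\emph{Step 2: $h\le Ck\delta$ in early stages.}
Let $B=\max(-\ell(-1)/t,0)$. At the first exchange,
\[
\ell(-1)/t\ge1+\omega m-(1+\omega)Y_1\ge-C\delta
\]
by Lemma \ref{first}(a). Put $v=-1$ and $\ell_i=\ell(-1)+\psi(1+u_i)$ in (\ref{rec}). The coefficient of $\ell(-1)$ lies in $[0,1-\delta]$. The terms with $r_i$ and the last term are nonnegative. Since $\omega\ge1+c$,
\[
\sum_{i\in S_{h'}}(1-\omega u_i)(1+u_i)\le8k\delta-ch' .
\]
As $0<\psi\le Ct$, there is $h_1\asymp k\delta$ such that
\[
B'\le(1-\delta)B+C\delta^2\ \text{ always},\qquad B'\le(1-\delta)B\ \text{ if }h'\ge h_1 .
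\]
By (\ref{jump}), all penalty increases together add only $O(\delta^2)$ to $B$. Hence $B\le C\delta$ throughout the early stages. Moreover, the sum of $B$ over the early steps with $h'\ge h_1$ is $O(1)$.

While $h<h_1$, (\ref{profile}) gives $P(-1)=y_{h+1}-h\Delta\Psi\ge-C/n$. In any step, $P'(-1)\ge\min(P(-1),0)-B/n$. So $P'(-1)\ge-C/n$ in every early step. At an exchange, (\ref{front}) now yields
\[
c\nu(h'-1)\Delta\le P'(u_{h'})-P'(-1)\le C/n .
\]
Thus $h'\le C/\nu=Ck\delta$.

\medskip\noindent\emph{Step 3: $h\le Ck(\delta+\nu)$ in late stages.}
A late stage starts from the saddle point of a stage with $t\ge c$. Let $h_0$ and $\Psi_0$ be the values there. At that point $\ell=P$, so $\lambda,\psi\le C\nu$ by (\ref{profile}). Whenever $t\ge c$ and $0<\lambda,\psi\le C\nu$, (\ref{line}) gives $D,E=O(\nu)$, and hence
\begin{equation}\label{pin}
Y_1=\frac{1+m}2+O(\delta+\nu),\qquad Y_2=\frac{1-m}2+O(\delta+\nu).
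\end{equation}
At the saddle point all weights are at most $C\nu$, so $h_0\ge c/\nu$.

We show that (\ref{pin}) holds throughout the new stage. Let $a=\frac1k\sum_{i\le k}|u_i|$, so that $0\le U\le ka-h$ and $V\ge ka^2$. Dropping asset $i$ lowers $U$ by $2|u_i|$, and $r_i\le2\psi|u_i|$. So (\ref{rec2}) implies
\[
\lambda'\le(1-\delta)\lambda+\frac Un\psi+\frac1n,\qquad\psi'\le\Big(1-\frac{\omega V}n\Big)\psi+\frac{\omega U}n\lambda .
\]
These inequalities preserve the region $\{\lambda\le aM,\ \psi\le M\}$ whenever $M\ge1/h_0$. By (\ref{jump}), the stage starts in such a region with $M=O(\nu)$. This proves (\ref{pin}) for the whole stage.

Now consider any exchange in this stage. The $h_0$ high assets held at its start satisfy $x_j=P'(u_j)\ge(2-4\delta)\Psi'$, because $P'(u_k)>0$. Their total is at most $Y_2+C\delta$, so
\[
2h_0\Psi'\le\frac{1-m}2+C(\delta+\nu).
\]
As $\Psi'\ge c\nu$ by (\ref{front}), an exchange is possible only if $h_0\le Ck\delta$. At the start of the stage, $Y_2\le h_0(2\Psi_0+C/k)\le2h_0\Psi_0+C\delta$. Comparing the two bounds and using (\ref{pin}),
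\[
\Psi'\le(1+C(\delta+\nu))\Psi_0 .
\]
Next, $X=Y_1+O(\delta)$. By (\ref{pin}), (\ref{front}) and (\ref{profile}),
\[
\Psi'\Delta\binom{k-h'+1}2\ge\frac{1+m}2-C(\delta+\nu),\qquad
\Psi_0\Delta\binom{k-h_0}2\le\frac{1+m}2+C(\delta+\nu).
\]
The last two displays give $k-h'+1\ge(1-C(\delta+\nu))(k-h_0-1)$. Since $h_0\le Ck\delta$, we get $h'\le Ck(\delta+\nu)$. This completes the proof of (\ref{inv}).

\medskip\noindent\emph{Step 4: the loss.}
The integer $h$ is eventually constant, with $1\le h\le C(k^2/n+n/k)$, and $x^*$ is supported in $S_h$. Let $w$ be the total weight of $x^*$ on the high assets. Then
\[
R(x^*)\ge w^2/h+\kappa\big(1-m-2w+O(\delta)\big)^2 .
\]
If $w\ge(1-m)/4$, the first term is at least $c/h$. Otherwise the second term is at least $c$. This proves the lower bound. For the upper bound, the late saddle points have $q_\rho=\lambda-m\psi\le C\nu$.
\end{proof}

\end{document}
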